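\documentclass[runningheads,a4paper,oribibl,envcountsame]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\paradot}[1]{\par\vspace{1.3ex}\noindent{\bfseries\boldmath #1.}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\SetR}{\mathbb{R}}
\newcommand{\SetQ}{\mathbb{Q}}
\newcommand{\SetN}{\mathbb{N}}
\newcommand{\uu}{\underline{u}}
\newcommand{\Cint}{(\mathsf{C})\!\int}

\begin{document}

\title{A Short Proof that Value Under Ignorance\\ is Lower Semicomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Value Under Ignorance is Lower Semicomputable}
\institute{}
\maketitle

\begin{abstract}
Wyeth and Hutter showed that the Choquet value functions of an AIXI-like agent
are lower semicomputable when its utility function is nonnegative, continuous
and lower semicomputable. We give a short, self-contained proof of their full
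theorem. Run the program for the utility for $k$ steps, and reward the agent
whenever the worst case of the resulting estimate improves. These rewards form
a finite table of nonnegative rationals, and by Dini's theorem their returns
converge uniformly to the worst-case utility. All the semicomputability and
continuity claims, and the existence of an optimal policy, follow from this
one approximation.
\end{abstract}

\section{Introduction}\label{sec:intro}

AIXI \cite{Hut05} plans against a mixture of semimeasures, so part of its
probability mass disappears at finite histories. Wyeth and Hutter \cite{WH25}
read the missing mass as ignorance and score a policy by the Choquet integral
of a utility function $u$. In effect, a history that stops at $x$ receives the
utility $\uu(x)$ of its worst continuation. Their main theorem
\cite[Thm.16]{WH25} says that $\uu$, the value of a policy, and the optimal
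value can all be approximated from below. This paper gives a simpler proof.

\paradot{Motivation}
The obstacle is subtraction, which does not preserve lower semicomputability.
If we expand the value according to where the history stops, the weights are
differences of probabilities. If we expand it according to the levels of the
utility, the weights are differences of utilities. Neither kind of weight need
be lower semicomputable, even for an interaction of one step. For ordinary
nonnegative rewards there is no such problem, since each reward is just
multiplied by the probability of reaching it. We would like to reduce the
general theorem to that case.

\paradot{Main contribution}
We obtain such a reduction by limiting the running time of the program for $u$
before doing anything else, so that only known rationals are ever subtracted.
This gives computable finite tables of rewards $r_k\geq0$ such that
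\[
  \sum_{x} r_k(x)\,\nu^\pi(x) ~\uparrow~ V^\pi_{\nu,\uu}
  \qquad(k\to\infty),
\]
uniformly over all environments $\nu$ and policies $\pi$. The left side is
increasing in the numbers $\nu^\pi(x)$, which gives lower semicomputability.
It is also a polynomial in $\pi$, so the value is continuous in $\pi$, which
settles the claims about the optimal value. Sections~\ref{sec:prelim}
and~\ref{sec:value} set up the statement, and Section~\ref{sec:main} contains
the argument. No result of \cite{WH25} is assumed.

\section{Background}\label{sec:background}

\paradot{Choquet value functions}
The theorem and its setting are due to Wyeth and Hutter. Their proof outline
is the only earlier argument we know of. We keep its general plan of
approximating from below by step functions and taking a running maximum over
policies, and compare the two arguments in Section~\ref{sec:disc}. Writing a
Choquet integral \cite{Cho54} as an expected infimum is classical
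\cite{Dem67,GS95}. The case needed here is \cite[Lem.12]{WH25}, which we
verify as Lemma~\ref{lem:choquet}.

\paradot{Rewards and optimal policies}
Leike and Hutter \cite{LH18} showed that the recursive value function, which
credits each reward when it is reached, has better computability properties
than the iterative one. Our finite sums have that form. Turning a function of
the state into rewards by taking successive differences is the device behind
potential-based shaping \cite{NHR99}. Obtaining an optimal policy from
compactness of the policy space follows Lattimore and Hutter \cite{LH14}.

\paradot{Effective integration}
Approximation by rational step functions is a standard tool for lower
semicomputable functions and their integrals against measures
\cite{HR09,Gac21}. Levin \cite{Lev84} treats semimeasures as concave
functionals on continuous functions, and Edalat \cite{Eda95} builds integrals
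from lower sums of infima over compact sets. Our ingredients are therefore
familiar. The contribution is to combine them so that a single approximation
serves every part of the theorem.

\section{Mathematical Preliminaries}\label{sec:prelim}

\paradot{Notation}
Fix finite nonempty sets $\cA$ of actions and $\cE$ of percepts. Put
$\cH:=\cA\times\cE$, $\Omega:=\cH^\infty$ and $\Omega':=\cH^*\cup\Omega$. The
letters $x$, $\omega$ and $z$ range over $\cH^*$, $\Omega$ and $\Omega'$
respectively. We write $\epsilon$ for the empty history, $\cH^{\leq k}$ for the
histories of length at most $k$, $\omega_{1:k}$ for the first $k$ symbols of
$\omega$, and $\sqsubseteq$ for the prefix order, equality allowed. Thus
$x\Omega$ consists of the infinite extensions of $x$, and $x\Omega'$ of all its
extensions. The space $\Omega$ is compact in the product topology. Indicator
functions are written $I_A$, and both $\SetR^+$ and $\SetQ^+$ contain $0$.

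\begin{definition}[lower semicomputable]
Let $Y\subseteq\Omega'$. We call $f:Y\to\SetR$ \emph{lower semicomputable}
(l.s.c.) if some program outputs rationals $\phi(y,j)$, for all $y\in Y$ and
$j\in\SetN$, with $\phi(y,j)\uparrow f(y)$ as $j\to\infty$. The program reads
$y$ from left to right, at most one symbol per step. A real number is l.s.c.\
if it is the supremum of a computable family of rationals; running maxima then
give a monotone approximation.
\end{definition}

\begin{definition}[continuous]
A function $f$ on $\Omega$ or on $\Omega'$ is \emph{continuous} if, for every
$\omega\in\Omega$,
\[
  \sup_{z\sqsupseteq\omega_{1:k}}|f(z)-f(\omega)|~\to~0\qquad(k\to\infty),
\]
where $z$ ranges over the domain of $f$.
\end{definition}
This restates the conditions displayed in \cite[Def.13]{WH25}. On $\Omega$ it
is ordinary continuity.

\paradot{Environments and policies}
An \emph{environment} is a map $\nu:\cH^*\to[0,1]$ with
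$\sum_e\nu(xae)\leq\nu(x)$ for all $x$ and $a$. AIXI's universal mixture is an
l.s.c.\ example. A \emph{policy} is a family of numbers $\pi(a|x)\geq0$ with
$\sum_a\pi(a|x)\leq1$ for all $x$. The set $\Pi$ of policies is closed in the
product space $[0,1]^{\cH^*\times\cA}$, hence compact. For
$x=a_1e_1\dots a_ne_n$ put
\[
  \pi(x):=\prod_{t=1}^n\pi(a_t|a_1e_1\dots a_{t-1}e_{t-1}),
  \qquad \nu^\pi(x):=\pi(x)\,\nu(x).
\]
Then $\rho=\nu^\pi$ is a \emph{pre-semimeasure}, meaning that it is
nonnegative and $\sum_{h\in\cH}\rho(xh)\leq\rho(x)$ for all $x$. Also
$\rho(\epsilon)\leq1$.

\section{Value Functions and Choquet Integrals}\label{sec:value}

\paradot{Semimeasure extension}
Give $\Omega'$ the $\sigma$-algebra generated by the sets $x\Omega'$. It
contains every singleton $\{x\}=x\Omega'\setminus\bigcup_h xh\Omega'$, and
hence every Borel subset of $\Omega$. Values are defined through the unique
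measure $P_\rho$ with
\begin{equation}\label{eq:P}
  P_\rho(x\Omega')~=~\rho(x)\qquad\text{for all }x.
\end{equation}
For completeness we recall the usual construction by nested intervals
(cf.\ \cite{ZL70}). Let $J_\epsilon:=[0,\rho(\epsilon))$, and inside each $J_x$
place disjoint half-open intervals $J_{xh}$ of lengths $\rho(xh)$. For
$t\in J_\epsilon$, the strings $x$ with $t\in J_x$ are the finite prefixes of
exactly one $Z(t)\in\Omega'$. Since $Z^{-1}(x\Omega')=J_x$, the image of
Lebesgue measure under $Z$ satisfies \eqref{eq:P}. It is unique because the
generating sets include $\Omega'$ and, together with $\emptyset$, are closed
under intersection.

As in \cite{WH25}, the \emph{termination semimeasure} of a Borel set
$S\subseteq\Omega$ is
\begin{equation}\label{eq:rho}
  \rho(S)~:=~P_\rho\big(S\cup\{x:x\Omega\subseteq S\}\big).
\end{equation}

\begin{definition}[value and Choquet integral]
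For measurable $u:\Omega\to\SetR^+$, let
$\uu(z):=\inf\{u(\omega):z\sqsubseteq\omega\in\Omega\}$, so that $\uu=u$ on
$\Omega$. Define
\[
  V^\pi_{\nu,\uu}:=\int\uu\,dP_{\nu^\pi},
  \qquad
  \Cint u\,d\rho:=\int_0^\infty\rho(u\geq b)\,db .
\]
\end{definition}

\begin{lemma}[\boldmath $\int\uu\,dP_\rho=\Cint u\,d\rho$]\label{lem:choquet}
For measurable $u:\Omega\to\SetR^+$, the function $\uu$ is measurable and
$\int\uu\,dP_\rho=\Cint u\,d\rho$.
\end{lemma}

\begin{proof}
For $S=\{u\geq b\}$, the measurable set on the right of \eqref{eq:rho} is
$\{\uu\geq b\}$. So $P_\rho(\uu\geq b)=\rho(u\geq b)$. Integrate over
$b\geq0$. \qed
\end{proof}

\section{Lower Semicomputability from Finite Rewards}\label{sec:main}

We can now state the theorem of Wyeth and Hutter \cite[Thm.16]{WH25}.

\begin{theorem}[\boldmath $\uu$, $V^\pi_{\nu,\uu}$ and $V^*_{\nu,\uu}$ are
l.s.c.]\label{thm:main}
Suppose $u:\Omega\to\SetR^+$ is continuous and l.s.c., and $\nu$ is an
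environment.
\begin{enumerate}
\item[(i)] The function $\uu$ is continuous and l.s.c.
\item[(ii)] For every policy $\pi$ such that $\nu^\pi$ is l.s.c., the value
  $V^\pi_{\nu,\uu}=\Cint u\,d\nu^\pi$ is l.s.c.
\item[(iii)] Some policy attains $V^*_{\nu,\uu}:=\max_\pi\Cint u\,d\nu^\pi$.
  If $\nu$ is l.s.c., so is $V^*_{\nu,\uu}$.
\end{enumerate}
\end{theorem}

All three parts come from one lemma, which involves neither $\nu$ nor $\pi$.

\begin{lemma}[finite rewards]\label{lem:rewards}
For $u$ as in Theorem~\ref{thm:main}, there are tables
$r_k:\cH^{\leq k}\to\SetQ^+$, computable from $k$, and reals $\delta_k\to0$
such that the returns $g_k:=\sum_{x\in\cH^{\leq k}}r_k(x)\,I_{x\Omega'}$
satisfy
\begin{equation}\label{eq:sandwich}
  \uu-\delta_k~\leq~g_k~\leq~g_{k+1}~\leq~\uu\qquad\text{on }\Omega'.
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi$ lower semicompute $u$. Run each of
$\phi(\omega,0),\dots,\phi(\omega,k)$ for $k$ steps, and let $u_k(\omega)$ be
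the maximum of $0$ and the outputs obtained. Then $u_k(\omega)$ depends only on
$\omega_{1:k}$, so $u_k$ is continuous and is given by a finite table of
rationals computable from $k$. Every output is eventually counted, so
$u_k\uparrow u$ pointwise.

The convergence is uniform (Dini's theorem): for each $\eta>0$ the open sets
$\{u-u_k<\eta\}$ increase and cover the compact space $\Omega$, so one of them
is all of $\Omega$. Thus $u-\delta_k\leq u_k\leq u_{k+1}\leq u$ with
$\delta_k:=\max(u-u_k)\to0$. Taking infima over $\omega\sqsupseteq z$ gives
\eqref{eq:sandwich} for $g_k:=\underline{u_k}$.

Now $g_k(z)$ is the least table entry compatible with $z$. It is therefore a
computable rational, it cannot decrease when $z$ is extended, and it does not
change after the first $k$ symbols. So the rewards
\[
  r_k(\epsilon):=g_k(\epsilon),\qquad
  r_k(xh):=g_k(xh)-g_k(x)\quad(h\in\cH,~xh\in\cH^{\leq k})
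\]
are computable nonnegative rationals, and their sum over the prefixes of $z$ in
$\cH^{\leq k}$ telescopes to $g_k(z)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Write $V^\pi$ for $V^\pi_{\nu,\uu}$, which equals $\Cint u\,d\nu^\pi$ by
Lemma~\ref{lem:choquet}. All sums below are over $x\in\cH^{\leq k}$.

\smallskip\noindent
(i) The computable rationals $g_k(z)$ increase to $\uu(z)$. If
$z\sqsupseteq\omega_{1:k}$ then $g_k(z)=g_k(\omega)$, so
$|\uu(z)-\uu(\omega)|\leq\delta_k$ by \eqref{eq:sandwich}.

\smallskip\noindent
(ii) Integrate \eqref{eq:sandwich} against $P_{\nu^\pi}$, whose total mass is
at most $1$. By \eqref{eq:P}, every policy $\pi$ satisfies
\begin{equation}\label{eq:value}
  V^\pi-\delta_k~\leq~\sum_x r_k(x)\,\nu^\pi(x)~\leq~V^\pi .
\end{equation}
If $\psi$ lower semicomputes $\nu^\pi$ then, since $r_k\geq0$,
\[
  V^\pi~=~\sup_{k,j}\,\sum_x r_k(x)\,\psi(x,j),
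\]
a supremum of a computable family of rationals.

\smallskip\noindent
(iii) The sum in \eqref{eq:value} is a polynomial in finitely many coordinates
of $\pi$. So $\pi\mapsto V^\pi$ is a uniform limit of continuous functions.
Hence it is continuous and attains its maximum on the compact set $\Pi$.

List effectively the policies $\pi_1,\pi_2,\dots$ whose coordinates are
rational and all but finitely many zero. They are dense in $\Pi$, since we may
round finitely many coordinates of a policy down and set the rest to zero.
Hence $V^*_{\nu,\uu}=\sup_iV^{\pi_i}$. If $\chi$ lower semicomputes $\nu$, then
(ii) with $\psi(x,j)=\pi_i(x)\chi(x,j)$ gives
\[
  V^*_{\nu,\uu}~=~\sup_{i,k,j}\,\sum_x r_k(x)\,\pi_i(x)\,\chi(x,j),
\]
again a supremum of a computable family of rationals. \qed
\end{proof}

The next example shows why we limit the running time before taking differences.

\begin{example}[Exact rewards need not be l.s.c.]
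Identify $\cH$ with $\{0,1\}$ and let $\alpha\in(0,1)$ be l.s.c.\ but not
computable. Let $u=\alpha$ on $0\Omega$ and $u=1$ on $1\Omega$. Rewards whose
return is exactly $\uu$ must have $r(\epsilon)=\alpha$ and $r(1)=1-\alpha$, and
$1-\alpha$ is not l.s.c. For computable nonnegative rationals
$\alpha_k\uparrow\alpha$, the tables with $r_k(\epsilon)=\alpha_k$,
$r_k(1)=1-\alpha_k$ and no other rewards do satisfy \eqref{eq:sandwich}. The
reward $r_k(1)$ falls as $k$ grows, but only because that amount is paid
earlier, so no return falls.
\end{example}

\paradot{Note on the class of policies}
Part (iii) is unchanged if the maximum is restricted to proper policies (those
with $\sum_a\pi(a|x)=1$) or to deterministic ones. Indeed, for each history $y$
the sum in \eqref{eq:value} is affine in the vector $\pi(\cdot|y)$, with
nonnegative coefficients. Giving probability $1$ to an action with the largest
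coefficient cannot lower it. Start from an optimal policy, do this in turn for
each $y$ of length less than $k$, and use a fixed action at all other
histories. By \eqref{eq:value} the resulting deterministic policy has value at
least $V^*_{\nu,\uu}-\delta_k$. Deterministic policies form a closed subset of
$\Pi$, so one of them is optimal.

\paradot{Note on uniformity}
The three algorithms are obtained effectively from the programs $\phi$, $\psi$
and $\chi$. They never need to know $\delta_k$, and the approximations
$\psi(\cdot,j)$ and $\chi(\cdot,j)$ need not be semimeasures.

\section{Discussion}\label{sec:disc}

The argument in \cite{WH25} is given as an outline, so we compare what the two
proofs have to establish. That outline first makes $\uu$ l.s.c.\ by K\H{o}nig's
lemma. It then truncates $\uu$ in time, applies monotone convergence, passes to
the Choquet integrals of the truncations, and asserts that these are l.s.c. The
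truncations still take values that are only l.s.c., so this last step needs a
second approximation to deal with the subtraction described in
Section~\ref{sec:intro}. Existence of an optimal policy is a separate argument
modelled on \cite{LH14}. The optimal value is reached by a reduction to
deterministic policies and a search over them, which needs a further truncation
because there are uncountably many. Continuity of $\uu$ is left to the reader.

Truncating the computation of $u$ merges these tasks. The approximations are
rational from the start, so the same functions $g_k$ witness lower
semicomputability of $\uu$, bound its oscillation, and have integrals that are
visibly l.s.c. Their error bound does not depend on the policy, which gives both
an optimal policy and a countable search for its value. The Choquet integral
enters only through Lemma~\ref{lem:choquet}, to identify the value, and the
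proof of Theorem~\ref{thm:main} needs no reduction to deterministic policies.
Compactness is still used, once for $\Omega$ and once for $\Pi$; Dini's theorem
is itself a close relative of K\H{o}nig's lemma \cite{BS06}.

The proof also explains why pessimism suits approximation from below. The
utility that an agent is guaranteed can only rise as its history unfolds.
Up to an arbitrarily small uniform error, it can therefore be paid out in
finitely many nonnegative rewards.

\end{document}
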